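\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits of Marginal Gene-Environment Interaction Analysis with Independent Genes and Contaminated Prognosis Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Running title}: Limits of marginal G-E analysis under contamination

\begin{abstract}
Prognostic genes and gene-environment (G$\times$E) interactions are usually sought one gene at a time, and many robust losses have been designed to protect this search from contaminated outcomes. We determine how much protection is possible. We work with a censored accelerated failure time model that has a smooth unimodal error and bounded genes, independent of each other and of the environment. Each outcome is replaced, with probability $\eps<1/2$, by a value that may depend on the covariates. For every $k$, we characterize up to constants the pairs of models that can produce identical distributions on all sets of $k$ genes. The constants do not depend on $k$ or on the number of genes. The resulting ambiguity is an $\ell_2$ ball for marginal analysis and an $\ell_1$ ball for joint analysis. For $k=1$ and individually small effects we find the sharp constant. With normal errors and no censoring, a set of genes can be made exactly independent of the outcome, gene by gene, if it explains less than a fraction $\eps^2/(1-\eps)^2$ of the variance in every environment, and this fraction cannot be increased. For discrete environments, a simple screening rule attains the limit once the sample size is large relative to $s\log p$, where $s$ of the $p$ genes are active. In the uncensored normal case, the score of the exponential squared loss can be cancelled on sets explaining 58\% more variance, for every fixed value of its tuning parameter.
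\end{abstract}

\section*{Introduction}

The course of a complex disease depends on genetic (G) factors, environmental (E) factors, and their interactions. A profiling study measures thousands of genes on far fewer patients, and its outcome data are rarely clean. Some patients belong to an unrecognized subtype, and some survival times or causes of death are wrongly recorded.

Let $T$ be the log survival time, $X$ a vector of $q$ environmental variables, and $Z=(Z_1,\ldots,Z_p)$ the genes. Marginal analysis has two steps. (a) For each $j$, a statistic is computed from the outcome, $X$ and $Z_j$. (b) The genes or interactions with the largest statistics are reported. This is also the scheme of sure independence screening \citep{fan2008}. To make it resistant to contamination, \cite{chai2015} used in step (a) a penalized exponential squared loss with Kaplan-Meier weights. Other choices include rank correlations \citep{li2012,song2014}, quantile regression \citep{he2013}, robust Bayesian models \citep{lu2021}, and density power divergences \citep{ghosh2026}.

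The available theory does not say how much contamination such a search can survive. Consistency theorems, including that of \cite{chai2015}, assume that the important effects are visible in the population marginal fits. Under contamination this is the property in doubt. \cite{ghosh2026} study the influence function and breakdown point of the marginal estimators. These show that an estimate cannot be driven to infinity, but a gene is lost as soon as its estimate is driven to zero. It is also unclear whether a better loss, or the use of a few genes at a time, would remove the difficulty.

More is known about joint analysis. Two distributions can be contaminated into the same one exactly when their total variation distance is at most $\eps/(1-\eps)$ \citep{chen2018}. The closest study is that of \cite{dgkpx2026}, whose contamination model we adopt. For uncensored regression with a normal design, they show that the tails of linear combinations of the covariates permit consistent estimation at fixed $\eps$. They also prove statistical query and low-degree lower bounds against doing so efficiently. Their results do not concern methods that see only a few covariates at a time. In classification, that restriction is known as learning with restricted focus of attention \citep{bendavid1998}.

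In this study we find the limits of all such methods, for bounded independent genes and under Conditions C1--C3 below. Theorem~\ref{t1} determines, up to constants, what can be identified from $k$ genes at a time, for every $k$ from $1$ to $p$. Theorem~\ref{t2} gives the sharp constant for $k=1$ and small individual effects, including the exact cost of censoring. Theorem~\ref{t3} gives a finite-sample guarantee for a screening rule, which attains that constant when the environment is discrete. The impossibility statements are exact equalities of distributions. They therefore apply to every loss, weighting scheme and sample size, and involve no computational assumption.

\section*{Marginal identification under contamination}

\subsection*{Data and model settings}

Consider the accelerated failure time (AFT) model
\begin{equation}\label{aft}
T=\mu(X)+Z^\top\beta(X)+\xi .
\end{equation}
The usual G$\times$E model has $\beta_j(x)=\beta_{j,0}+\gamma_j^\top x$, but $\mu$ and $\beta$ may be any measurable functions. Gene $j$ is null if $\beta_j\equiv0$, and it interacts with the environment if $\beta_j$ is not constant. For a set $A$ of genes, $\beta_A$ is $\beta$ with the coordinates outside $A$ set to zero.

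Let $C\le\infty$ be the log censoring time. The outcome is $Y=(y,\delta)=(\min(T,C),1\{T\le C\})$. Write $P_{x,u}$ for its law when $X=x$ and $T=u+\xi$. We observe $n$ independent copies of $(X,Z,Y)$, where
\begin{equation}\label{cont}
Y\mid X=x,Z=z\ \sim\ (1-\eps)P_{x,\,\mu(x)+z^\top\beta(x)}+\eps Q_{x,z}.
\end{equation}
Here $0<\eps<1/2$, and the contamination $Q$ is an arbitrary probability kernel. Thus a random fraction $\eps$ of the patients follow some other prognosis model, as would a hidden subtype. For a constant $K\ge1$, assume the following.
\begin{description}
\item[C1.] $Z_1,\ldots,Z_p,X$ are independent, with $EZ_j=0$, $EZ_j^2=1$ and $|Z_j|\le K$.
\item[C2.] $|\mu(x)|\le K$ and $\|\beta(x)\|_2\le K$ on the support of $X$. The error $\xi$ is independent of $(X,Z)$. Its density $f$ is positive, unimodal and twice continuously differentiable, with $|f'(t)|+|f''(t)|\le K/(1+t^2)$.
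\item[C3.] Given $X$, the censoring time is independent of $(Z,\xi)$, and $\Pr(C\ge-K\mid X)\ge\eps/(1-\eps)+1/K$.
\end{description}

\begin{remark}
C1 allows discrete and continuous genes. Independence excludes the familiar failures of marginal analysis that are caused by correlation. C2 covers normal, logistic, extreme value, Student and Cauchy errors. If $C$ is independent of everything else, C3 holds for any $\eps<1/2$ once $K$ is large.
\end{remark}

\subsection*{Identification properties}

\noindent{\bf Analysis of $k$ genes at a time} Consider two models $(\mu,\beta)$ and $(\tilde\mu,\tilde\beta)$ with the same covariate, error and censoring laws. Call them \emph{$k$-confusable} if there are contaminations $Q$ and $\tilde Q$ under which the two laws of $(X,Z_J,Y)$ coincide for every set $J$ of at most $k$ genes. The same $Q$ and $\tilde Q$ must serve for all $J$. Every statistic that involves at most $k$ genes then has the same sampling distribution under both models. Define
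\begin{equation}\label{knorm}
\|v\|_{(k)}=\max\{w^\top v:\|w\|_\infty\le1,\ \|w\|_2\le\sqrt k\}
=\min_{v=v'+v''}\{\|v'\|_1+\sqrt k\,\|v''\|_2\}.
\end{equation}
The two expressions agree by duality. In particular, $\|v\|_{(1)}=\|v\|_2$ and $\|v\|_{(p)}=\|v\|_1$.

\begin{theorem}\label{t1}
Let two models satisfy C1--C3, let $1\le k\le p$, and put
\[
D_k(x)=|\mu(x)-\tilde\mu(x)|+\|\beta(x)-\tilde\beta(x)\|_{(k)} .
\]
There are constants $c_1,c_2>0$, depending only on $K$ and $f$, such that:
\begin{enumerate}
\item[(a)] If $D_k(X)\le c_1\eps$ almost surely, the models are $k$-confusable.
\item[(b)] If the models are $k$-confusable, then $D_k(X)\le c_2\eps$ almost surely.
\end{enumerate}
\end{theorem}

For symmetric binary genes, $\|v\|_{(k)}$ is equivalent to the $L^k$ norm of $v^\top Z$ \citep{ms1990,hitczenko1993}. In that case the theorem says that $k$ genes at a time determine the regression function to order $\eps$ in $L^k$, and no better.

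\medskip
\noindent{\bf The sharp limit for one gene at a time} Let $G$ be standard normal and independent of $\xi$, and let $f_x$ be the density of $\mu(x)+\|\beta(x)\|_2G+\xi$. When the individual effects are small, $f_x$ approximates the density of $T$ given $X=x$. Define
\begin{equation}\label{rho}
I(x)=E\Big[\sup_{t\le C}f_x(t)\,\Big|\,X=x\Big],\qquad
\rho(x)=\frac{\eps}{1-\eps}\cdot\frac1{\sqrt{2\pi}\,I(x)} .
\end{equation}
Call a set $A$ of genes \emph{erasable} if there is one contamination under which, for each $j\in A$, $Z_j$ is independent of $(X,Y)$.

\begin{theorem}\label{t2}
Assume C1--C3 and $\|\beta(x)\|_\infty\le b\le1$ for all $x$. There is a constant $c_3$, depending only on $K$ and $f$, such that the following hold, with all inequalities understood almost surely.
\begin{enumerate}
\item[(a)] If $\|\beta_A(X)\|_2\le\rho(X)-c_3\sqrt b$, then $A$ is erasable, by a contamination that does not depend on the null genes. If $A$ is erasable, then $\|\beta_A(X)\|_2\le\rho(X)+c_3\sqrt b$.
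\item[(b)] Let $(\mu,\tilde\beta)$ be a second model with $\|\tilde\beta(x)\|_\infty\le b$ and $\|\tilde\beta(x)\|_2=\|\beta(x)\|_2$ for all $x$. If $\|\beta(X)-\tilde\beta(X)\|_2\le2\rho(X)-c_3\sqrt b$, the models are $1$-confusable. If they are $1$-confusable, then $\|\beta(X)-\tilde\beta(X)\|_2\le2\rho(X)+c_3\sqrt b$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Suppose that the genes are identically distributed, that $p_0$ of them are null, and that $A$ satisfies the sufficient condition in Theorem~\ref{t2}(a). Under the contamination given there, score each gene $j$ by any common function of $(X_i,Z_{ij},Y_i)_{i\le n}$, and keep the $d$ highest scores, with ties broken at random. For every $n$, each gene in $A$ is kept with probability at most $d/p_0$.
\end{corollary}

For given tuning parameters, the corollary covers the estimator of \cite{chai2015}, as well as rank, quantile and fully nonparametric measures of dependence.

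\subsection*{Computation}

The limit $\rho$ can be reached without fitting a model. The following rule is a censored and stratified relative of the screen of \cite{zhu2011}.
\begin{enumerate}
\item Fix $L$ pairs $(B,t)$, where $t$ is a time and $B$ is a set with $\Pr(X\in B)>0$.
\item For each gene, compute
\[
\hat D_j=\max_{(B,t)}\Big|\frac1n\sum_{i=1}^nZ_{ij}\,1\{X_i\in B,\ \delta_i=1,\ y_i\le t\}\Big| .
\]
\item Keep the $d$ genes with the largest $\hat D_j$.
\end{enumerate}
The scores cost $O(npL)$ operations. They use no Kaplan-Meier weights and no knowledge of $\eps$, $\mu$, $f$ or the censoring law. Put $I_t(x)=E[f_x(\min(C,t))\mid X=x]$. The density $f_x$ is unimodal, because convolution with a normal law preserves unimodality \citep{ibragimov1956}. Hence $I_t(x)=I(x)$ when $t$ is a mode of $f_x$.

\begin{theorem}\label{t3}
Assume C1--C3 and $\|\beta(x)\|_\infty\le b\le1$ for all $x$, and suppose that at most $s$ genes are not null. For any contamination, with probability at least $1-1/p$, the set $\hat A$ of discarded genes satisfies, for all $L$ pairs,
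\[
\big\|E[I_t(X)\beta(X)\mid X\in B]_{\hat A}\big\|_2
\le\frac{\eps}{(1-\eps)\sqrt{2\pi}}+c_4\sqrt b
+\frac{c_4}{\Pr(X\in B)}\left\{\sqrt{\frac{sL}d}+\sqrt{\frac{s\log(2pL)}n}\right\},
\]
where $c_4$ depends only on $K$ and $f$.

In particular, let $K$, $f$ and the law of $X$ be fixed, with $X$ taking finitely many values. Let $B$ range over these values and $t$ over the multiples of $1/\ell$ in $[-\ell,\ell]$. If $b\to0$, $\ell\to\infty$, $s\ell^2/d\to0$ and $s\log p/n\to0$, then
\[
\|\beta_{\hat A}(x)\|_2\le\rho(x)+o_P(1)\quad\text{for every }x,
\]
uniformly over contaminations.
\end{theorem}

For continuous $X$, the first bound controls local averages of the discarded effects. When $d=o(p_0)$, Corollary~\ref{cor} shows that no marginal ranking can guarantee a smaller limit than $\rho$. The exponential squared score does not reach it.

\begin{proposition}\label{p1}
In the setting of Theorem~\ref{t2}, suppose that there is no E factor and no censoring, and that $\xi$ is centered normal. Let $\sigma^2=\mathrm{Var}(T)$, fix $\theta>0$, and put
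\[
a_\theta^2=\frac{\theta}{\pi e\sigma^2}\Big(1+\frac{2\sigma^2}\theta\Big)^3\ \ge\ \frac{27}{2\pi e}>1.58 .
\]
There is a constant $c_5$, depending only on $K$, $f$ and $\theta$, with the following property. If $\|\beta_A\|_2\le a_\theta\rho-c_5\sqrt b$, then under some contamination $(\alpha,\zeta)=(\mu,0)$ is a stationary point of $E\exp\{-(y-\alpha-\zeta Z_j)^2/\theta\}$ for every $j\in A$.
\end{proposition}

All proofs are in the Appendix.

\section*{Examples}

\noindent{\bf Normal errors} Let $\xi$ be centered normal and $\sigma^2(x)=\mathrm{Var}(T\mid X=x)$. Then
\[
\frac{\rho(x)}{\sigma(x)}=\frac{\eps}{1-\eps}\left(E\Big[\exp\Big\{-\frac{(\mu(x)-C)_+^2}{2\sigma^2(x)}\Big\}\,\Big|\,X=x\Big]\right)^{-1}.
\]
Censoring after the median survival time therefore costs nothing, while earlier censoring enlarges $\rho$. Without censoring, the erasable share of the variance tends to $\eps^2/(1-\eps)^2$ as $b\to0$. At $\eps=0.05$, $0.15$ and $0.30$, the levels simulated by \cite{chai2015}, this share is $0.28\%$, $3.1\%$ and $18.4\%$. Their simulated contamination is an error independent of the genes, so their numerical findings are compatible with ours.

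\medskip
\noindent{\bf The number of hidden interactions} Let $X\in\{0,1\}$ be an exposure, and fix $\eps$ and $h>0$. In the first model, $s$ genes have effect $h/\sqrt s$ and there are no interactions. In the second, $m$ of these effects change sign under exposure. Then $D_k(0)=0$ and $D_k(1)=2h\min(m,\sqrt{km})/\sqrt s$. By Theorem~\ref{t1}, for large $s$ the largest $m$ for which the models are $k$-confusable is of order
\[
\min\Big\{s,\ \max\Big(\frac{\eps\sqrt s}h,\ \frac{\eps^2s}{h^2k}\Big)\Big\}.
\]
Joint analysis can thus overlook only of order $\sqrt s$ interactions. Analysis of any fixed number of genes at a time can overlook a positive fraction of $s$. For $k=1$ this fraction tends to $\min\{1,\rho(1)^2/h^2\}$, by Theorem~\ref{t2}(b). To match the order of joint analysis, it is necessary and sufficient that $k$ be at least of order $\sqrt s$.

\section*{Discussion}

Under C1--C3, contamination imposes a limit on marginal analysis that no choice of loss can remove. The contaminated patients can follow a model in which the genes in $A$ act in the opposite direction and almost determine whether death is early. This offsets all of those genes at once, at a cost governed by the $\ell_2$ norm of their effects. The best defense is the indicator of an observed death before the modal survival time. Its role resembles that of the median in the minimax bias theory of \cite{huber1964}.

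The results have several restrictions. Correlated genes are not covered. Boundedness matters for exact erasure: with an unbounded gene and no censoring, the law of $Y$ would have to dominate $1-\eps$ times arbitrarily distant translates of one law. Theorem~\ref{t1} concerns identification, and for $k\ge2$ we give neither sharp constants nor finite-sample rates. Theorem~\ref{t3} retains genes and leaves the separation of main effects from interactions to a second stage. Finally, an iterative method that forms residuals from many genes is not marginal in our sense, and Theorem~\ref{t2} does not restrict it.

\clearpage
\begin{center}{\Large\bf Appendix}\end{center}

\section*{Proofs of the identification properties}

Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $K$ and $f$. We argue conditionally on $X=x$ and suppress $x$ where possible. For a signed measure $\nu$, $\|\nu\|$ is the mass of $|\nu|$. Put $\eta=\mu+Z^\top\beta$ and $\tilde\eta=\tilde\mu+Z^\top\tilde\beta$, and define
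\[
\Psi_t(u)=P_{x,u}(\delta=1,\ y\le t)=\Pr\{u+\xi\le\min(C,t)\mid X=x\}.
\]
This function is nonincreasing, and its first two derivatives are $O(1)$. With $\pi_0=\eps/(1-\eps)+1/K$, C3 gives
\begin{equation}\label{slope}
-\Psi_t'(u)\ge\pi_0f(t-u)\qquad(t\le-K).
\end{equation}

Two lemmas are needed for Theorem~\ref{t1}. The first reduces a bounded gene to a finitely valued one with no rare values.

\begin{lemma}\label{l1}
There is an integer $N=N(K)$ such that each $Z_j$ can be represented as $V_U$, with $V\in[-K,K]^N$ and $U\in\{1,\ldots,N\}$ random, $\Pr(U=i\mid V)\ge1/(2N)$ for all $i$, and $E[V_U\mid V]=0$.
\end{lemma}

\begin{proof}
We have $E(Z_j)_+=E|Z_j|/2\ge1/(2K)$. Hence $\Pr\{Z_j\ge1/(4K)\}\ge1/(4K^2)$, and the same holds for $-Z_j$. Choose $N$ so that $M=\lfloor N/(4K^2)\rfloor\ge8K^2+1$. Let $V_1,\ldots,V_N$ be independent, with $V_i$ the quantile function of $Z_j$ at a uniform point of $((i-1)/N,i/N)$. Their laws average to the law of $Z_j$. Moreover $\sum_iEV_i=0$ and $\sum_i|V_i-EV_i|\le2K$. The $M$ disjoint pairs $(l,l^*)$, with $l\le M$ and $l^*=N+1-l$, satisfy $V_{l^*}-V_l\ge1/(2K)$.

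Start with weight $1/N$ on every index. For each $i$, and each of the $M_i\ge M-1$ pairs that do not contain $i$, move the signed amount
\[
\frac{V_i-EV_i}{NM_i(V_{l^*}-V_l)}
\]
from $l^*$ to $l$. The weighted mean of the $V_i$ is now zero. No weight has changed by more than $4K^2/\{N(M-1)\}\le1/(2N)$. Each transfer has mean zero given $(V_l,V_{l^*})$, so the final weight of any index $i$ has mean $1/N$ given $V_i$. If $U$ is drawn with these weights, $V_U$ therefore has the law of $Z_j$.
\end{proof}

The second lemma replaces a function that is small in $L^{2k}$ by one that is uniformly small and has the same $k$-wise conditional means. Repairing approximate $k$-wise independence goes back to \cite{agm2003}, and \cite{oz2018} did so by duality and hypercontractivity. We use that combination together with polynomial extrapolation for vector-valued functions, as in \cite{ei2020}. The exponent $2k$ makes the constant independent of $k$.

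\begin{lemma}\label{l2}
Let $U=(U_1,\ldots,U_p)$ have independent, finitely valued coordinates, with every value having probability at least $\lambda$. Let $g$ map the range $\Omega$ of $U$ into a normed space. There is a function $u$, with values in the linear span of those of $g$, such that $E[u(U)\mid U_J]=E[g(U)\mid U_J]$ whenever $|J|\le k$, and
\[
\max_\Omega\|u\|\le48\lambda^{-1/2}\,(E\|g(U)\|^{2k})^{1/(2k)} .
\]
\end{lemma}

\begin{proof}
Say that a function has degree at most $k$ if it is a sum of functions of at most $k$ coordinates. Let $T_r$ be the averaging operator that keeps each coordinate with probability $r$ and otherwise resamples it. The General Hypercontractivity Theorem \citep[Chapter 10]{odonnell2014} gives $\|T_r\phi\|_{L^2}\le\|\phi\|_{L^{4/3}}$ for real $\phi$ and $0\le r\le r_0=\lambda^{1/4}/\sqrt3$.

Let $F=(F_\omega)_{\omega\in\Omega}$ be a vector of functions of degree at most $k$, and write $|F|=\max_\omega|F_\omega|$. Then $|T_rF|\le T_r|F|$, and $r\mapsto T_rF$ is a polynomial of degree at most $k$ with $T_1F=F$. By the extremal property of Chebyshev polynomials, a real polynomial $P$ of degree at most $k$ satisfies $|P(1)|\le(4/r_0)^k\max_{[0,r_0]}|P|$. Applying this to a norming functional of $F$, and then using H\"older's inequality, we get
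\[
\||F|\|_{L^2}\le(4/r_0)^k\||F|\|_{L^{4/3}}\le(4/r_0)^k\||F|\|_{L^1}^{1/2}\||F|\|_{L^2}^{1/2}.
\]
Thus $\||F|\|_{L^2}\le(4/r_0)^{2k}E|F|$. A second use of H\"older's inequality gives
\[
\||F|\|_{L^{2k/(2k-1)}}\le(E|F|)^{1-1/k}\||F|\|_{L^2}^{1/k}\le(4/r_0)^2E|F|=48\lambda^{-1/2}E|F| .
\]

Put $h=\|g\|$ and $M=48\lambda^{-1/2}\|h\|_{L^{2k}}$. The linear functional $F\mapsto E[h(U)F_U(U)]$ is therefore bounded by $M\,E|F|$. Extend it by the Hahn-Banach theorem to all vectors of functions. The extension has the form $E\sum_\omega\kappa(U,\omega)F_\omega(U)$, with $\sum_\omega|\kappa(\cdot,\omega)|\le M$ everywhere. Taking $F$ with one nonzero component shows that, for $\phi$ of degree at most $k$,
\[
E[\kappa(U,\omega)\phi(U)]=\Pr(U=\omega)h(\omega)\phi(\omega).
\]
Now set $u=\sum_{\omega:h(\omega)>0}\kappa(\cdot,\omega)g(\omega)/h(\omega)$. Then $\|u\|\le M$, and $E[u\phi]=E[g\phi]$ for all such $\phi$.
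\end{proof}

The admissible matrices $\kappa$ form a compact convex set. Choosing the one of least Euclidean norm makes $\kappa$ measurable in any parameter on which $h$ and the law of $U$ depend measurably.

\medskip
\noindent{\bf Proof of Theorem~\ref{t1}}

Write $v=\beta-\tilde\beta$ and $H=\eta-\tilde\eta$.

(a) Let $g=P_{x,\eta}-P_{x,\tilde\eta}$. This signed measure has total mass zero, and $\|g\|\le|H|\int|f'|\lesssim|H|$. Represent the genes independently as in Lemma~\ref{l1}, and let $W$ collect their vectors $V$. Given $W$, the genes are independent, centered and bounded by $K$. Split $v$ as in \eqref{knorm}, bound the first part pointwise, and apply Hoeffding's inequality to the second. This gives
\[
(E[|H|^{2k}\mid W])^{1/(2k)}\lesssim D_k(x).
\]
Apply Lemma~\ref{l2} conditionally on $W$, and let $\bar u_z=E[u\mid Z=z]$. The signed measure $\bar u_z$ has total mass zero and $\|\bar u_z\|\lesssim D_k(x)$. Since $Z_J$ is a function of $(W,U_J)$, we have $E[\bar u_Z\mid Z_J]=E[g\mid Z_J]$ for $|J|\le k$.

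For small $c_1$, the positive and negative parts $\bar u_z^\pm$ have a common mass $m_z\le\eps/(1-\eps)$. Fix a probability measure $\nu$ and define
\[
\eps Q_z=(1-\eps)\bar u_z^-+\{\eps-(1-\eps)m_z\}\nu,\qquad
\eps\tilde Q_z=(1-\eps)\bar u_z^++\{\eps-(1-\eps)m_z\}\nu .
\]
These are probability kernels. The two laws \eqref{cont} differ by $(1-\eps)(g-\bar u_z)$, whose conditional mean given $Z_J$ is zero whenever $|J|\le k$.

(b) Fix an $x$ at which the conditional laws of $(Z_J,Y)$ agree for all $|J|\le k$. Almost every $x$ has this property. Let $\Delta_t(Z)$ be the difference between the two contaminated probabilities of $\{\delta=1,y\le t\}$ given $Z$. Then $|\Delta_t|\le1$, $\Delta_t$ is orthogonal to every function of at most $k$ genes, and
\begin{equation}\label{delta}
\big|\Delta_t-(1-\eps)\{\Psi_t(\eta)-\Psi_t(\tilde\eta)\}\big|\le\eps .
\end{equation}

\emph{Step 1: an $L^2$ bound.} Take $t=-K$. From $E[H\Delta_t]=0$ we obtain
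\[
E\big[H\{\Psi_t(\tilde\eta)-\Psi_t(\eta)\}\big]\le2\eps\|H\|_{L^2}.
\]
The integrand is nonnegative. By \eqref{slope} and the positivity of $f$, it is at least $c(M)H^2$ on $\{|\eta|,|\tilde\eta|\le M\}$, with $c(M)>0$. The complement has probability $O(M^{-2})$, and $\|H\|_{L^4}\lesssim\|H\|_{L^2}$. So for a large constant $M$, the complement carries at most half of $EH^2$. It follows that $\|H\|_{L^2}\lesssim\eps$. With \eqref{delta}, this yields
\begin{equation}\label{l2bound}
|\mu-\tilde\mu|+\|v\|_2\lesssim\eps,\qquad \sup_t\|\Delta_t\|_{L^2}\lesssim\eps .
\end{equation}

\emph{Step 2: tilting the genes.} Let $w$ attain the maximum in \eqref{knorm}. Put $a=\pm w/(4K)$, with the sign chosen so that $m=a^\top(\beta+\tilde\beta)/2\le0$. Exchanging the models if necessary, we may assume that
\[
r:=a^\top v/2=\|v\|_{(k)}/(8K).
\]
The product $\Lambda=\prod_j(1+a_jZ_j)$ is a probability density. Under the corresponding expectation $E_a$, the genes are independent with means $a_j$. Let $\Lambda_k$ be the sum of the terms of degree at most $k$ in the expansion of $\Lambda$. By orthonormality and $\|a\|_2^2\le k/(16K^2)$,
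\[
\|\Lambda-\Lambda_k\|_{L^2}^2\le\sum_{l>k}\frac{\|a\|_2^{2l}}{l!}\le\sum_{l\ge2}\Big(\frac e{16K^2}\Big)^l\le\frac1{16K^2}.
\]
Take $t=m-K\le-K$. Since $E[\Lambda_k\Delta_t]=0$, \eqref{delta} implies
\begin{equation}\label{tilt}
\Theta:=E_a[\Psi_t(\tilde\eta)-\Psi_t(\eta)]\le\frac\eps{1-\eps}+\frac{\|\Delta_t\|_{L^2}}{2K}.
\end{equation}

Write $\eta=m+r+R$ and $\tilde\eta=m-r+\tilde R$, where $R=\mu+\beta^\top(Z-a)$ and $\tilde R=\tilde\mu+\tilde\beta^\top(Z-a)$. Then $E_a(R^2+\tilde R^2)\lesssim1$, and $E_a|R-\tilde R|\lesssim\eps$ by \eqref{l2bound}. Using \eqref{slope} on the event $\{|R|,|\tilde R|\le r/2\}$ gives
\[
\Theta\ge\pi_0\Pr(|\xi+K|\le r/2)-O(r^{-2}).
\]
But \eqref{tilt} gives $\Theta\le\pi_0-1/(2K)$. Hence $r\lesssim1$. Next, replace $\tilde R$ by $R$ in $\Theta$, at a cost of $O(\eps)$, and use \eqref{slope} again:
\[
\Theta+O(\eps)\ge\pi_0E_a\int_{R-r}^{R+r}f(-K-u)\,du\gtrsim r .
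\]
Finally, $\Theta\lesssim\eps$ by \eqref{l2bound} and \eqref{tilt}. So $r\lesssim\eps$, which together with \eqref{l2bound} proves (b). \hfill$\Box$

\medskip
The sharp constant requires three more lemmas. We use the mean central limit theorem \citep{goldstein2010}: a sum of independent centered variables with total variance one is within Wasserstein-1 distance of $N(0,1)$ at most the sum of their absolute third moments. Hence there is a coupling with
\begin{equation}\label{clt}
E\big|v^\top Z-\|v\|_2G\big|\le K\|v\|_\infty .
\end{equation}
In particular, every function $\chi$ with values in $[0,1]$ satisfies
\begin{equation}\label{level}
|E[v^\top Z\,\chi(Z)]|\le E(v^\top Z)_+\le\|v\|_2/\sqrt{2\pi}+K\|v\|_\infty .
\end{equation}
This is the computation behind the ``$2/\pi$ theorem'' for Boolean functions \citep[Chapter 5]{odonnell2014}. The next lemma is a dual form of Khintchine's inequality.

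\begin{lemma}\label{l3}
If $Er_j(Z_j)=0$ and $|r_j|\le d_j$, there is a function $u$ with $E[u(Z)\mid Z_j]=r_j(Z_j)$ for all $j$ and $|u|\le(8\sum_jd_j^2)^{1/2}$.
\end{lemma}

\begin{proof}
Let $F=\sum_j\phi_j(Z_j)$ with $\phi_j$ integrable, and let $Z'$ be an independent copy of $Z$. Symmetrization, Khintchine's inequality and Jensen's inequality give
\[
E|F|\ge\frac1{\sqrt8}E\Big[\sum_j\{\phi_j(Z_j)-\phi_j(Z_j')\}^2\Big]^{1/2}
\ge\frac1{\sqrt8}\Big[\sum_j(E|\phi_j-E\phi_j|)^2\Big]^{1/2}.
\]
Thus $|\sum_jE\phi_jr_j|\le(8\sum_jd_j^2)^{1/2}E|F|$. So $F\mapsto\sum_jE\phi_jr_j$ is a well-defined bounded functional on a subspace of $L^1$. Its Hahn-Banach extension is represented by the required $u$.
\end{proof}

If $r_j$ and $d_j$ depend measurably on a parameter, we normalize so that $\sum_jd_j^2=1$ and run the same proof in $L^1$ of the product space. This gives a jointly measurable $u$, valid for almost every parameter value.

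\begin{lemma}\label{l4}
Let $S=v^\top Z$, with $\|v\|_2\le K$ and $\|v\|_\infty\le b\le1$. Let $\phi$ be twice continuously differentiable, with $|\phi'(u)|+|\phi''(u)|\le M(1+u^2)$. Then
\[
E[\phi(S)\mid Z_j]=E\phi(\|v\|_2G)+v_jZ_j\,E\phi'(\|v\|_2G)+r_0+r_j(Z_j),
\]
where $r_0$ is a constant that does not depend on $j$, $Er_j(Z_j)=0$, $|r_0|\lesssim M\sqrt b$ and $|r_j|\lesssim M\sqrt b\,|v_j|$. If $|\phi'|+|\phi''|\le M$, then $\sqrt b$ may be replaced by $b$.
\end{lemma}

\begin{proof}
Let $S_j=S-v_jZ_j$, which is independent of $Z_j$. Taylor's formula gives
\[
E[\phi(S)\mid Z_j]=E\phi(S_j)+v_jZ_jE\phi'(S_j)+O(Mv_j^2).
\]
It also gives $E\phi(S)=E\phi(S_j)+O(Mv_j^2)$ and $E\phi'(S)=E\phi'(S_j)+O(M|v_j|)$. So the display remains true with $S$ in place of $S_j$.

Put $r_0=E\phi(S)-E\phi(\|v\|_2G)$, which forces $Er_j(Z_j)=0$. It remains to bound $r_0$ and the corresponding difference for $\phi'$. In the coupling \eqref{clt}, both are at most a constant times
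\[
M\,E\big[|S-\|v\|_2G|\,(1+S^2+G^2)\big]\lesssim M\sqrt b ,
\]
by the Cauchy-Schwarz inequality and $E|S|^5\lesssim1$. If the derivatives are bounded by $M$, \eqref{clt} gives the bound $MKb$ directly.
\end{proof}

\begin{lemma}\label{l5}
For every $v\in\mathbb R^p$, there is a function $u_v$ with $E[u_v(Z)\mid Z_j]=v_jZ_j$ for all $j$ and
\[
|u_v|\le\sqrt{\pi/2}\,\|v\|_2+O\big(\sqrt{\|v\|_\infty\|v\|_2}\big).
\]
\end{lemma}

\begin{proof}
By scaling, assume $\|v\|_2=1$, and put $b=\|v\|_\infty$ and $\tau=b^{1/4}$. Let $\phi(u)=2\Phi(u/\tau)-1$, where $\Phi$ is the standard normal distribution function. Then $|\phi|\le1$, $|\phi'|+|\phi''|\lesssim\tau^{-2}$, $E\phi(G)=0$ and $E\phi'(G)=\{2/(\pi(1+\tau^2))\}^{1/2}$. Lemma~\ref{l4} gives remainders with $|r_0|\lesssim\sqrt b$ and $|r_j|\lesssim\sqrt b\,|v_j|$. Let $u$ be the function given by Lemma~\ref{l3} for these $r_j$, so that $|u|\lesssim\sqrt b$. Take $u_v=\{\phi(v^\top Z)-r_0-u\}/E\phi'(G)$.
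\end{proof}

\noindent{\bf Proof of Theorem~\ref{t2}}

By C2 and C3, $I\ge f_x(-K)/K\gtrsim1$. Hence $\rho\lesssim1$.

\emph{Step 1: the effect of a shift on the outcome.} Let $\mathcal C$ be the linear map that sends a signed density of $T$ to the signed law of $Y$ under censoring. It preserves positivity and total mass. Put $\dot P=\mathcal C(-f_x')$, which has total mass zero. On $\{\delta=0\}$ it equals $f_x(y)\Pr(C\in dy\mid x)$, which is nonnegative. On $\{\delta=1\}$ it has density $-f_x'(y)\Pr(C\ge y\mid x)$. If $t_x$ is a mode of $f_x$, the negative part of $\dot P$ therefore has mass
\[
\int_{-\infty}^{t_x}f_x'(y)\Pr(C\ge y\mid x)\,dy=E[f_x(\min(C,t_x))\mid x]=I .
\]
Thus $\|\dot P\|=2I$.

\emph{Step 2: removing all nonlinear dependence.} Let $\omega(t)=1/\{\pi(1+t^2)\}$. For fixed $t$, the function $\phi(u)=f(t-\mu-u)$ satisfies the hypothesis of Lemma~\ref{l4} with $M=O(\omega(t))$, because $1+t^2\le2\{1+(t-u)^2\}(1+u^2)$ for all $u$ and $|\mu|\le K$. Hence
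\[
E[f(t-\eta)\mid Z_j]=f_x(t)-\beta_jZ_jf_x'(t)+r_0(t)+r_j(t,Z_j).
\]
By Lemma~\ref{l3}, there is a function $e(t,z)$ with $|e|\lesssim\sqrt b\,\omega(t)$ and $E[e(t,Z)\mid Z_j]=r_0+r_j$ for all $j$. The display shows that $\int(r_0+r_j)\,dt=0$. We may therefore subtract $\omega(t)\int e(t',z)\,dt'$ from $e$ without changing these properties, and assume that $\int e(t,z)\,dt=0$.

Let $\lambda$ be a sufficiently large constant multiple of $\sqrt b$. Then $g_z=\lambda\omega-e(\cdot,z)$ is nonnegative and has integral $\lambda$. For every $j$,
\begin{equation}\label{linear}
E[P_{x,\eta}+\mathcal Cg_Z\mid Z_j]=\mathcal C(f_x+\lambda\omega)+\beta_jZ_j\dot P .
\end{equation}

\emph{Step 3: changing the linear term.} Let $v=v(x)$ satisfy $\|v\|_\infty\le b$ and $\|v\|_2\le\rho-c_3\sqrt b/2$. Set
\[
M_0=\frac1{2I}\Big(\frac\eps{1-\eps}-\lambda\Big)=\sqrt{\pi/2}\,\rho-O(\sqrt b).
\]
For large $c_3$, Lemma~\ref{l5} gives $|u_v|\le M_0$. Define
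\[
Q_z=\frac{1-\eps}\eps\big\{\mathcal Cg_z+M_0|\dot P|-u_v(z)\dot P\big\}.
\]
This measure is nonnegative, and its mass is $(1-\eps)(\lambda+2IM_0)/\eps=1$. By \eqref{linear}, the contaminated law of $Y$ given $X=x$ and $Z_j$ is exactly
\begin{equation}\label{forge}
\Pi+(1-\eps)(\beta_j-v_j)Z_j\dot P,\qquad
\Pi=(1-\eps)\{\mathcal C(f_x+\lambda\omega)+M_0|\dot P|\}.
\end{equation}

For (a), take $v=\beta_A$. For $j\in A$ the law \eqref{forge} does not involve $Z_j$. Since $Z_j$ is independent of $X$, it is independent of $(X,Y)$. If the null genes are omitted from the construction, $Q$ does not depend on them.

For (b), use $v=(\beta-\tilde\beta)/2$ in the first model and $-v$ in the second. The models share $f_x$, and hence $\Pi$ and $\dot P$. Both then give \eqref{forge} with $(\beta_j+\tilde\beta_j)/2$ in place of $\beta_j-v_j$.

\emph{Step 4: the converses.} Apply Lemma~\ref{l4} to $\phi(u)=\Psi_t(\mu+u)$. Its derivatives are bounded, and $E\phi'(\|\beta\|_2G)=-I_t$. This gives
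\begin{equation}\label{score}
\big\|E[Z\Psi_t(\eta)]+I_t\beta\big\|_2\lesssim b .
\end{equation}
Take $t=t_x$. If $A$ is erasable and $v=\beta_A$, then $v^\top Z$ is uncorrelated with $1\{\delta=1,y\le t\}$ given $X=x$, for almost every $x$. By \eqref{score}, and by \eqref{level} with $\chi(z)=Q_z(\delta=1,y\le t)$,
\[
(1-\eps)I\|v\|_2^2\le\frac{\eps}{\sqrt{2\pi}}\|v\|_2+O(b).
\]
Solving this quadratic inequality gives $\|v\|_2\le\rho+O(\sqrt b)$.

If two models are $1$-confusable, put $v=\beta-\tilde\beta$. The covariance of $v^\top Z$ with the same indicator is equal under both. Subtract the two expressions for it, and apply \eqref{level} to each contamination. The same inequality results, with $2\eps$ in place of $\eps$ on the right. Hence $\|v\|_2\le2\rho+O(\sqrt b)$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Corollary~\ref{cor}}

Fix $j\in A$. The null genes are independent of all other variables, and $Z_j$ is independent of $(X,Y)$. Given $(X_i,Y_i)_{i\le n}$, the data columns of gene $j$ and of the null genes are therefore independent and identically distributed. The rank of $j$ among these genes, of which there are at least $p_0$, is uniform. To be kept, $j$ must have rank at most $d$ among them. \hfill$\Box$

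\medskip
\noindent{\bf Proof of Theorem~\ref{t3}}

Let $m(B,t)=E[Z\,1\{X\in B,\delta=1,y\le t\}]$ under \eqref{cont}, and let $D_j^*=\max_{(B,t)}|m_j(B,t)|$. By Hoeffding's inequality and a union bound, with probability at least $1-1/p$,
\[
\max_j|\hat D_j-D_j^*|\le\lambda_n:=K\sqrt{2\log(2p^2L)/n}.
\]
The genes are orthonormal, so Bessel's inequality gives $\sum_j(D_j^*)^2\le L$. The $d$th largest $D_j^*$ is thus at most $\sqrt{L/d}$. On the above event, every discarded gene has $D_j^*\le\sqrt{L/d}+2\lambda_n$.

Fix $(B,t)$ and a value of $\hat A$, and let $v=E[I_t(X)\beta(X)\mid X\in B]_{\hat A}$. This vector has at most $s$ nonzero coordinates, $\|v\|_\infty\lesssim b$ and $\|v\|_2\lesssim1$. Averaging \eqref{score} and \eqref{level} over $X\in B$ gives
\[
\frac{v^\top m(B,t)}{\Pr(X\in B)}\le-(1-\eps)\|v\|_2^2+\frac\eps{\sqrt{2\pi}}\|v\|_2+O(b).
\]
On the other hand, $|v^\top m(B,t)|\le\sqrt s\,\|v\|_2(\sqrt{L/d}+2\lambda_n)$. Solving the resulting quadratic inequality proves the first claim.

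For the second claim, note that $f_x(t_x)\gtrsim1$, while $f_x(t)\to0$ as $|t|\to\infty$, uniformly over the models allowed by C2. Hence $|t_x|\lesssim1$. Also $t\mapsto I_t(x)$ is $K$-Lipschitz. For large $\ell$, some grid point therefore has $I_t(x)\ge I(x)-K/\ell$. Apply the first claim at this point, with $B=\{x\}$ and $L=O(\ell^2)$, and use $I(x)\gtrsim1$. The remainder terms vanish because $s\ell^2/d\to0$, $d\le p$ and $s\log p/n\to0$. \hfill$\Box$

\medskip
\noindent{\bf Proof of Proposition~\ref{p1}}

Here constants may also depend on $\theta$. Let $\psi(u)=u\exp(-u^2/\theta)$. Stationarity means that $E\psi(y-\mu)=0$ and $E[Z_j\psi(y-\mu)]=0$. The extreme values of $\psi$ are $\pm\sqrt{\theta/(2e)}$, attained at $\pm\sqrt{\theta/2}$, and $E\psi'(\sigma G)=(1+2\sigma^2/\theta)^{-3/2}$. Lemma~\ref{l4}, with $\phi(u)=E\psi(u+\xi)$, gives
\[
m_0:=E\psi(T-\mu)=O(b),\qquad
m_j:=E[Z_j\psi(T-\mu)]=\beta_j\{(1+2\sigma^2/\theta)^{-3/2}+O(b)\}.
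\]
Let $v_j=m_j1\{j\in A\}$. We seek $Q_z$ on the two points $\mu\pm\sqrt{\theta/2}$ under which $\psi(y-\mu)$ has mean $-(1-\eps)\{m_0+u_v(z)\}/\eps$. Both stationarity equations then hold for every $j\in A$. By Lemma~\ref{l5}, such a $Q_z$ exists if
\[
\sqrt{\pi/2}\,(1+2\sigma^2/\theta)^{-3/2}\|\beta_A\|_2+O(\sqrt b)\le\frac\eps{1-\eps}\sqrt{\frac\theta{2e}} .
\]
Since $\rho=\eps\sigma/(1-\eps)$, this follows from the stated condition when $c_5$ is large. Finally, the minimum of $r(1+2/r)^3$ over $r>0$ is $27/2$, attained at $r=4$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem[Alon et~al.(2003)]{agm2003} Alon, N., Goldreich, O. and Mansour, Y. (2003). Almost $k$-wise independence versus $k$-wise independence. {\em Information Processing Letters} 88, 107--110.

\bibitem[Ben-David and Dichterman(1998)]{bendavid1998} Ben-David, S. and Dichterman, E. (1998). Learning with restricted focus of attention. {\em Journal of Computer and System Sciences} 56, 277--298.

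\bibitem[Chai et~al.(2015)]{chai2015} Chai, H., Zhang, Q., Jiang, Y., Wang, G., Zhang, S. and Ma, S. (2015). A robust approach for identifying gene-environment interactions for prognosis. arXiv:1505.03609.

\bibitem[Chen et~al.(2018)]{chen2018} Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. {\em Annals of Statistics} 46, 1932--1960.

\bibitem[Diakonikolas et~al.(2026)]{dgkpx2026} Diakonikolas, I., Gao, C., Kane, D.~M., Pensia, A. and Xie, D. (2026). Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228.

\bibitem[Eskenazis and Ivanisvili(2020)]{ei2020} Eskenazis, A. and Ivanisvili, P. (2020). Polynomial inequalities on the Hamming cube. {\em Probability Theory and Related Fields} 178, 235--287.

\bibitem[Fan and Lv(2008)]{fan2008} Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. {\em Journal of the Royal Statistical Society, Series B} 70, 849--911.

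\bibitem[Ghosh and Thoresen(2026)]{ghosh2026} Ghosh, A. and Thoresen, M. (2026). Robust and scalable sure screening of fixed effects in ultrahigh-dimensional linear mixed models. arXiv:2606.27789.

\bibitem[Goldstein(2010)]{goldstein2010} Goldstein, L. (2010). Bounds on the constant in the mean central limit theorem. {\em Annals of Probability} 38, 1672--1689.

\bibitem[He et~al.(2013)]{he2013} He, X., Wang, L. and Hong, H.~G. (2013). Quantile-adaptive model-free variable screening for high-dimensional heterogeneous data. {\em Annals of Statistics} 41, 342--369.

\bibitem[Hitczenko(1993)]{hitczenko1993} Hitczenko, P. (1993). Domination inequality for martingale transforms of a Rademacher sequence. {\em Israel Journal of Mathematics} 84, 161--178.

\bibitem[Huber(1964)]{huber1964} Huber, P.~J. (1964). Robust estimation of a location parameter. {\em Annals of Mathematical Statistics} 35, 73--101.

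\bibitem[Ibragimov(1956)]{ibragimov1956} Ibragimov, I.~A. (1956). On the composition of unimodal distributions. {\em Theory of Probability and Its Applications} 1, 255--260.

\bibitem[Li et~al.(2012)]{li2012} Li, G., Peng, H., Zhang, J. and Zhu, L. (2012). Robust rank correlation based screening. {\em Annals of Statistics} 40, 1846--1877.

\bibitem[Lu et~al.(2021)]{lu2021} Lu, X., Fan, K., Ren, J. and Wu, C. (2021). Identifying gene-environment interactions with robust marginal Bayesian variable selection. arXiv:2102.11772.

\bibitem[Montgomery-Smith(1990)]{ms1990} Montgomery-Smith, S.~J. (1990). The distribution of Rademacher sums. {\em Proceedings of the American Mathematical Society} 109, 517--522.

\bibitem[O'Donnell(2014)]{odonnell2014} O'Donnell, R. (2014). {\em Analysis of Boolean Functions}. Cambridge University Press.

\bibitem[O'Donnell and Zhao(2018)]{oz2018} O'Donnell, R. and Zhao, Y. (2018). On closeness to $k$-wise uniformity. In {\em Proceedings of APPROX/RANDOM 2018}.

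\bibitem[Song et~al.(2014)]{song2014} Song, R., Lu, W., Ma, S. and Jeng, X.~J. (2014). Censored rank independence screening for high-dimensional survival data. {\em Biometrika} 101, 799--814.

\bibitem[Zhu et~al.(2011)]{zhu2011} Zhu, L.-P., Li, L., Li, R. and Zhu, L.-X. (2011). Model-free feature screening for ultrahigh-dimensional data. {\em Journal of the American Statistical Association} 106, 1464--1475.

\end{thebibliography}

\end{document}
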